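# One Extra Displacement Rank Removes the Spurious Local Minima of LDR Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of low displacement rank (LDR) is trained by back-propagation through two thin generator matrices. This makes even least-squares fitting nonconvex. We ask whether such training can get stuck when the target layer has displacement rank $s$ and the generators have $r\ge s$ columns. First, for complex generators, white inputs and arbitrary normal displacement operators, we prove that every second-order critical point is a global minimum when $r\ge s+1$, and also when $r=s=1$. We then treat real Toeplitz-like layers. For white inputs and invertible targets the threshold is exactly $r=s+1$, and $r=s+4$ suffices for every target and every nondegenerate stationary input. Finally, we deduce that gradient descent recovers the target from almost every initialization. These ranks do not depend on the dimension or on the condition number, which is of order $n^2$ for Toeplitz-like layers.

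## 1 Introduction

Structured weight matrices reduce the storage and computation needed by a neural network. Matrices of low displacement rank form one such family, containing the Toeplitz, Hankel, Cauchy and Vandermonde matrices. Zhao et al. [1] studied the approximation power of networks built from them and extended the back-propagation algorithm of [2] to general displacement operators.

**Training through Generators:** That algorithm never stores the weight matrix $W$. It stores matrices $G,H$ with $r$ columns, whose product is the displacement of $W$, and takes gradient steps in $G$ and $H$.

**Motivation of This Work:** Fitting the pre-activations of a dense layer by least squares is a convex problem. For an LDR layer it is not, and approximation theorems do not say whether training finds the weights that they promise. The first case to understand is an LDR layer learning to imitate another one with the same operators. Can back-propagation end in a spurious local minimum, and how much extra rank prevents this?

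**Technical Preview and Contributions:** Let $s$ be the displacement rank of the target.

- For normal operators and complex generators, no spurious second-order critical point exists if $r\ge s+1$. Nothing is assumed about the target beyond its displacement rank, nor about the spacing or multiplicity of the eigenvalues.
- In the same setting, displacement rank one, the case used in [1], needs no extra rank. The proof uses the maximum principle in $\mathbb R^4$.
- For real Toeplitz-like layers and invertible targets, $r=s+1$ suffices and $r=s$ can fail. A few more columns handle singular targets and stationary inputs.
- In all the positive cases, gradient descent with a small step recovers the target from almost every starting point.

| Operators $(A,B)$ | Structure | Generators | Input covariance | Sufficient $r$ |
|---|---|---|---|---|
| any normal pair | includes Cauchy-like and Vandermonde-like | complex | commutes with $A$ | $s+1$; also $1$ if $s=1$ |
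| $(Z_1,Z_{-1})$, $(Z_1,Z_{-1}^T)$ | Toeplitz-like, Hankel-like | real | circulant | $s+2$; $s+1$ for invertible targets |
| $(Z_1,Z_{-1})$, $(Z_1,Z_{-1}^T)$ | Toeplitz-like, Hankel-like | real | Toeplitz | $s+4$ |
| $(Z_1,Z_0)$, $(Z_1^T,Z_0)$ | Toeplitz-like, Hankel-like | real | Toeplitz | $s+5$ |

*Table 1: Ranks from which every second-order critical point is a global minimum. The shifts $Z_f$ are defined in Section 3.1.*

**Outline:** Section 2 discusses earlier work, and Section 3 sets up the problem. Sections 4 and 5 treat complex and real generators. Section 6 draws the consequences for training, and Section 7 lists what remains open.

## 2 Related Work

***Landscapes of Low-Rank Factorizations:*** Unweighted matrix factorization has no spurious local minima [4], and this persists for well-conditioned measurements [5]. Zhang [6] quantified the effect of extra rank for symmetric factorizations of a quadratic loss with restricted condition number $\kappa$. The condition $r>s(\kappa-1)^2/4$ suffices, while counterexamples exist whenever $r<n$ and $r-s+1\le(\kappa-1)^2/4$.

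For normal operators, our problem is a weighted factorization whose weights are $|\lambda_i-\mu_j|^{-2}$, where $\lambda_i,\mu_j$ are the eigenvalues of the operators. Weights can create spurious minima [7, 8], and the guarantee in [9] requires nearly equal weights. For Toeplitz-like layers the ratio of the extreme weights is about $4n^2/\pi^2$, so bounds based on conditioning give no useful rank.

The closest results in spirit use the structure of a specific problem. McRae and Boumal [10] show that two extra dimensions suffice for orthogonal synchronization on any connected graph. Criscitiello [11] shows that roughly doubling the dimension suffices for the squared stress. Neither covers our objective.

Our proofs borrow two ideas. The optimality of rank-deficient second-order critical points is standard [12]. Summing a quadratic form over conformal coordinate functions or vector fields is a classical device in geometry [13, 14].

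***LDR Matrices in Neural Networks:*** Sindhwani et al. [2] trained Toeplitz-like layers through their generators, using the operators $(Z_1,Z_{-1})$. Zhao et al. [1] gave approximation results and gradient formulas. Thomas et al. [3] also learned the operators and bounded the VC dimension. We know of no earlier analysis of the local minima of the generator parametrization.

## 3 Preliminaries on LDR Matrices and Layers

### 3.1 Matrix Displacement

We use the Frobenius norm and the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$. Throughout, $A$ is $n\times n$, $B$ is $m\times m$, and they have no common eigenvalue. The Sylvester displacement and its adjoint,
$$\nabla X=AX-XB,\qquad \nabla^*X=A^*X-XB^*,$$
are then invertible. The *displacement rank* of $X$ is $\operatorname{rank}\nabla X$. The shift $Z_f$ is defined by $Z_fe_k=e_{k+1}$ for $k<n$ and $Z_fe_n=fe_1$.

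The Stein displacement used in [1] is $X-AXB$ with $A$ invertible. It equals $A(A^{-1}X-XB)$, so it reduces to the Sylvester form for $(A^{-1},B)$ by an invertible linear change of the generator $G$.

The following fact is known [15]. We include a proof.

**Lemma 3.1.** *Let $A^TY-YB^T=uv^T$, with all matrices real and $u,v\ne0$. Put $K=\operatorname{span}\{(A^T)^ku\}_{k\ge0}$ and $L=\operatorname{span}\{B^kv\}_{k\ge0}$. Then $\operatorname{range}Y=K$ or $\operatorname{range}Y^T=L$.*

*Proof.* The matrices with columns in $K$ and rows in $L$ form a space that $\nabla^*$ maps into itself, hence onto itself. So $Y$ lies in this space.

By transposition we may assume $\dim K\ge\dim L=\ell$. Let $\chi(t)=\sum_kc_kt^k$ be the characteristic polynomial of $B|_L$. Then $Y\chi(B^T)=0$, and telescoping gives
$$\chi(A^T)Y=\sum_{i+j<\ell}c_{i+j+1}\,(A^T)^iu\,(B^jv)^T.$$
Both families of $\ell$ vectors are independent. The coefficient matrix is anti-triangular with ones on its antidiagonal. Hence $\operatorname{rank}Y\ge\ell$, so $\operatorname{range}Y^T=L$. ∎

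### 3.2 LDR Layers

An LDR layer computes $\sigma(W^*x+\theta)$ with $W=\nabla^{-1}(GH^*)$, where $G$ is $n\times r$ and $H$ is $m\times r$. Let $W_\star$ be a target whose displacement $D_\star=\nabla W_\star$ has rank $s$. For inputs with $\Sigma=\mathbb E\,xx^*\succ0$, we fit the pre-activations by minimizing
$$O(G,H)=\tfrac12\mathbb E\|(W-W_\star)^*x\|^2=\tfrac12\|\Sigma^{1/2}(W-W_\star)\|^2.$$
For a block layer $[W_1|\cdots|W_k]$ as in [1], the objective splits into $k$ such problems. Complex generators may also be used for a real target.

Multiplying $W$, $W_\star$ and $G$ by $\Sigma^{1/2}$ replaces $A$ by $\Sigma^{1/2}A\Sigma^{-1/2}$ and $\Sigma$ by $I$. This leaves $A$ unchanged if it commutes with $\Sigma$. **Unless stated otherwise, we take $\Sigma=I$.**

Write
$$D=GH^*,\qquad E=W-W_\star,\qquad R=(\nabla^*)^{-1}E,$$
so that $\nabla\nabla^*R=D-D_\star$. In a direction $(\dot G,\dot H)$, the first derivative of $O$ is $\langle R,\dot GH^*+G\dot H^*\rangle$. The second derivative is
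$$\mathcal H(\dot G,\dot H)=\|\nabla^{-1}(\dot GH^*+G\dot H^*)\|^2+2\langle R,\dot G\dot H^*\rangle. \tag{1}$$
A *second-order critical point* is a point where the gradient vanishes and $\mathcal H\ge0$. Every local minimum is one.

**Lemma 3.2.** *At a second-order critical point the following hold.*

*(i) $RH=0$ and $G^*R=0$.*

*(ii) If $\mathcal H(\dot G,\dot H)=0$, then $Y=(\nabla\nabla^*)^{-1}(\dot GH^*+G\dot H^*)$ satisfies $YH=-R\dot H$ and $Y^*G=-R^*\dot G$.*

*(iii) If $G$ or $H$ has rank less than $r$, then $W=W_\star$.*

*Proof.* Part (i) says that the gradient vanishes.

For (ii), a null vector of a semidefinite form pairs to zero with every direction $(G',H')$. By (1), this pairing is $\langle YH+R\dot H,G'\rangle+\langle Y^*G+R^*\dot G,H'\rangle$.

For (iii), suppose $Gc=0$ with $c\ne0$; the other case is symmetric. For arbitrary vectors $\xi,\eta$ and real $t$,
$$0\le\mathcal H(\xi c^*,t\eta c^*)=\|\nabla^{-1}(\xi c^*H^*)\|^2+2t\|c\|^2\langle R,\xi\eta^*\rangle.$$
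This forces $R=0$. ∎

### 3.3 Problem Statement

Call $O$ *benign* if every second-order critical point satisfies $W=W_\star$. We have three tasks:

- Find ranks $r$ for which $O$ is benign, uniformly in the dimension.
- Decide whether extra rank is ever necessary.
- Deduce that back-propagation recovers $W_\star$.

For $r>s$ we follow one plan. At a second-order critical point of full rank, the extra columns yield a direction in which $\mathcal H$ vanishes exactly. Lemma 3.2(ii) turns this scalar identity into matrix equations, and the displacement structure makes those equations contradictory.

## 4 The Landscape of LDR Layers with Complex Generators

In this section $A$ and $B$ are normal and the generators are complex. Let $\lambda_i$ and $\mu_j$ be the distinct eigenvalues of $A$ and $B$, with spectral projections $\Pi_i$ and $\Pi'_j$. Write $G_i=\Pi_iG$, $H_j=\Pi'_jH$ and $X_{ij}=\Pi_iX\Pi'_j$. Then
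$$R_{ij}=w_{ij}(D-D_\star)_{ij},\qquad w_{ij}=|\lambda_i-\mu_j|^{-2}.$$
We will use the fact that every square submatrix of the Cauchy matrix $\big(1/(\lambda_i-\mu_j)\big)$ is nonsingular.

Regard $\mathbb C$ as a coordinate plane in $\mathbb R^4$, and let $S^4=\mathbb R^4\cup\{\infty\}$. For $z\in\mathbb R^4$ put
$$\rho(\lambda)=|\lambda-z|^{-2},\qquad \varphi(\lambda)=\rho(\lambda)(\lambda-z).$$
For $z=\infty$ put $\rho=1$ and $\varphi(\lambda)=\lambda$. The distance formula for inversions gives
$$w_{ij}\,|\varphi(\lambda_i)-\varphi(\mu_j)|^2=\rho(\lambda_i)\rho(\mu_j). \tag{2}$$
Define
$$P(z)=\sum_i\rho(\lambda_i)G_i^*G_i,\qquad Q(z)=\sum_j\rho(\mu_j)H_j^*H_j,\qquad N(z)=D_\star^*\sum_i\rho(\lambda_i)G_i.$$
In this notation Lemma 3.2(i) reads
$$G_iQ(\lambda_i)=\Pi_iD_\star\sum_jw_{ij}H_j,\qquad P(\mu_j)H_j^*=N(\mu_j)^*\Pi'_j. \tag{3}$$
If $G$ and $H$ have rank $r$, then $P(z)$ and $Q(z)$ are positive definite wherever they are defined.

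**Lemma 4.1.** *Let $(G,H)$ be a second-order critical point with both generators of rank $r$. Let $z\in S^4$ be different from all eigenvalues, and let $0\ne p\in\mathbb C^r$. Put $q=P(z)p$, $g_i=G_ip$ and $h_j=H_jq$. Then*
$$T:=\operatorname{Re}\sum_j\rho(\mu_j)\,h_j^*N(z)p\ \ge\ 0.$$
*If $T=0$, there are nonzero numbers $c_j,c'_i$ such that*
$$\sum_j\frac{c_j}{\lambda_i-\mu_j}\Big[g_ih_j^*H-(D-D_\star)_{ij}h_jp^*\Big]=0\quad\text{for all } i, \tag{4}$$
$$\sum_i\frac{c'_i}{\lambda_i-\mu_j}\Big[h_jg_i^*G-\big((D-D_\star)_{ij}\big)^*g_iq^*\Big]=0\quad\text{for all } j. \tag{5}$$

*Proof.* For a real function $\psi$ on the eigenvalues, put $d_{ij}=\psi(\lambda_i)-\psi(\mu_j)$ and
$$\dot G=\mathrm i\sum_i\psi(\lambda_i)g_iq^*,\qquad \dot H=\mathrm i\sum_j\psi(\mu_j)h_jp^*.$$
The blocks of $\dot GH^*+G\dot H^*$ are $\mathrm i\,d_{ij}g_ih_j^*$. Those of $\dot G\dot H^*$ are $(q^*p)\psi(\lambda_i)\psi(\mu_j)g_ih_j^*$, where $q^*p=p^*P(z)p>0$.

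By Lemma 3.2(i), the numbers $\langle R_{ij},g_ih_j^*\rangle$ have zero row and column sums. We may therefore replace $2\psi(\lambda_i)\psi(\mu_j)$ by $-d_{ij}^2$ in (1). This gives
$$\mathcal H=\sum_{i,j}w_{ij}d_{ij}^2\Big[\|g_i\|^2\|h_j\|^2-(q^*p)\big\langle(D-D_\star)_{ij},g_ih_j^*\big\rangle\Big].$$
Let $\psi$ run over the four coordinates of $\varphi$ and add the results. By (2), the sum is
$$(p^*P(z)p)(q^*Q(z)q)-(q^*p)\operatorname{Re}\big(q^*Q(z)P(z)p\big)+(q^*p)T.$$
The first two terms cancel because $q=P(z)p$. Hence $T\ge0$.

If $T=0$, all four directions are null. Apply Lemma 3.2(ii) with $Y_{ij}=\mathrm i\,w_{ij}d_{ij}g_ih_j^*$, and use $\sum_jR_{ij}h_j=0$ and $\sum_i(R_{ij})^*g_i=0$. We obtain (4) and (5) with the scalar coefficients replaced by $w_{ij}d_{ij}$. These equations are linear in $\psi$, so they hold for every $\psi$ in the complex span of the coordinates of $\varphi$. It remains to choose $\psi$.

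- If $z=\infty$, take $\psi(\lambda)=\bar\lambda$. Then $w_{ij}d_{ij}=1/(\lambda_i-\mu_j)$.
- If $z\in\mathbb C$, take $\psi(\lambda)=1/(\bar\lambda-\bar z)$. Then $w_{ij}d_{ij}=-\psi(\lambda_i)\psi(\mu_j)/(\lambda_i-\mu_j)$.
- Otherwise the span contains $\rho$ and $\bar\lambda\rho$. In the $i$-th equation of (4), take $\psi=(\bar\lambda-\bar\lambda_i)\rho$, which gives $c_j=\rho(\mu_j)$. In the $j$-th equation of (5), take $\psi=(\bar\lambda-\bar\mu_j)\rho$, which gives $c'_i=\rho(\lambda_i)$. ∎

**Theorem 4.1 (One Extra Rank Suffices).** *Let $A,B$ be normal and let the generators be complex. If $r\ge s+1$, then $O$ is benign.*

*Proof.* By Lemma 3.2(iii), it suffices to exclude a second-order critical point with both generators of rank $r$. Suppose there is one, and put $P=G^*G$ and $Q=H^*H$.

Call a nonzero vector *exceptional* if it is a common eigenvector of all the matrices $P^{-1}G_i^*G_i$, or of all the matrices $H_j^*H_jQ^{-1}$. Exceptional vectors lie in finitely many joint eigenspaces. Each family sums to $I$, so on each joint eigenspace $\mathcal K$ some member has a nonzero eigenvalue.

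We first show that $N(z)$ is injective on $\mathcal K$ for some $z\in\mathbb C$.

Suppose $\mathcal K$ belongs to the first family, and choose $i$ with a nonzero eigenvalue. Let $p\in\mathcal K$ satisfy $D_\star^*G_ip=0$. Multiplying the first identity in (3) by $(G_ip)^*$ gives $p^*G_i^*G_iQ(\lambda_i)=0$, so $p=0$. As $z\to\lambda_i$, we have $|\lambda_i-z|^2N(z)\to D_\star^*G_i$. Thus $N(z)$ is injective on $\mathcal K$ for $z$ near $\lambda_i$.

Suppose $\mathcal K$ belongs to the second family, and choose $j$ with eigenvalue $\gamma\ne0$. Let $p\in\mathcal K$ satisfy $N(\mu_j)p=0$. The second identity in (3) gives $p^*P(\mu_j)H_j^*=0$. Multiplying on the right by $H_jQ^{-1}p$ yields $\gamma\,p^*P(\mu_j)p=0$, so $p=0$. Thus $N(\mu_j)$ is injective on $\mathcal K$.

The matrix $N(z)$ is real analytic on the connected set $\mathbb C\setminus\{\lambda_i\}_i$. It is therefore injective on each $\mathcal K$ for almost every $z$. Fix $z\in\mathbb C$, not an eigenvalue, such that $\ker N(z)$ contains no exceptional vector.

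Since $\operatorname{rank}N(z)\le s<r$, there is $p\ne0$ with $N(z)p=0$. For this $p$ we have $T=0$ in Lemma 4.1. Let $\mathcal I=\{i:g_i\ne0\}$ and $\mathcal J=\{j:h_j\ne0\}$.

If $|\mathcal I|\ge|\mathcal J|$, apply (4) to any vector $y\perp p$. This gives
$$\sum_{j\in\mathcal J}\frac{c_j\,h_j^*Hy}{\lambda_i-\mu_j}=0\qquad(i\in\mathcal I).$$
The Cauchy matrix here has full column rank, so $h_j^*Hy=0$ for all $j$. Hence $H_j^*H_jq\in\mathbb Cp$ for all $j$. Summing over $j$ shows that $Qq$ is a nonzero multiple of $p$. So $p$ is a common eigenvector of the second family.

If $|\mathcal J|\ge|\mathcal I|$, apply (5) to any $y\perp q$. In the same way, $G_i^*G_ip\in\mathbb Cq$ for all $i$, and $Pp$ is a nonzero multiple of $q$. So $p$ is a common eigenvector of the first family.

In both cases $p$ is exceptional, which contradicts the choice of $z$. ∎

That proof used only points $z\in\mathbb C$. The next one uses all of $S^4$, because $|z-\lambda|^{-2}$ is harmonic in four dimensions.

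**Theorem 4.2 (Displacement Rank One).** *Let $A,B$ be normal and let the generators be complex. If $r=s=1$, then $O$ is benign.*

*Proof.* Let $(G,H)$ be a second-order critical point. By Lemma 3.2(iii) we may assume $G,H\ne0$. Write $D_\star=ab^*$, $a_i=\Pi_ia$ and $b_j=\Pi'_jb$. Define
$$u_i=a_i^*G_i,\qquad v_j=b_j^*H_j,\qquad U(z)=\sum_i\rho(\lambda_i)u_i,\qquad V(z)=\sum_j\rho(\mu_j)v_j.$$
Equation (3) becomes
$$Q(\lambda_i)G_i=V(\lambda_i)a_i,\qquad P(\mu_j)H_j=U(\mu_j)b_j. \tag{6}$$

Assume first that all $G_i$ and $H_j$ are nonzero. By (6), so are all $a_i,b_j,u_i,v_j$. Moreover, $u_i$ is a positive multiple of $V(\lambda_i)$, and $v_j$ is a positive multiple of $U(\mu_j)$.

Apply Lemma 4.1 with $p=1$. Then $q>0$ and $T=q\operatorname{Re}(U\bar V)$. The brackets in (4) and (5) equal $qv_ja_i$ and $qu_ib_j$. If $T=0$, the full Cauchy matrix would therefore have both a nonzero right null vector and a nonzero left null vector, which is impossible. So $\operatorname{Re}(U\bar V)>0$ at every point of $S^4$ other than the eigenvalues.

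The functions $U/|U|$ and $V/|V|$ thus extend continuously to $S^4$. Both equal $u_i/|u_i|$ at $\lambda_i$ and $v_j/|v_j|$ at $\mu_j$. Continuity at infinity follows from $|z|^2U(z)\to U(\infty)$, and likewise for $V$. Since $S^4$ is simply connected, there are continuous real arguments $\theta_U,\theta_V$ with $|\theta_U-\theta_V|<\pi/2$. They agree at every eigenvalue.

Let $\theta_0$ be the largest value taken by either argument. Because they agree at the eigenvalues, either $\theta_U$ attains $\theta_0$ at a point $z_0\notin\{\lambda_i\}_i$, or $\theta_V$ attains it at a point outside $\{\mu_j\}_j$. By symmetry, assume the former.

The function $\operatorname{Im}(e^{-\mathrm i\theta_0}U)$ is harmonic on $\mathbb R^4\setminus\{\lambda_i\}_i$. It is nonpositive near $z_0$ and zero at $z_0$. By the strong maximum principle and analyticity, it vanishes identically. If $z_0=\infty$, apply this argument at $y=0$ to the Kelvin transform $|y|^{-2}U(y/|y|^2)$, which is harmonic near $0$. Hence $\theta_U\equiv\theta_0$, and all $u_i,v_j$ have argument $\theta_0$.

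Multiplying $G$ and $H$ by $e^{-\mathrm i\theta_0}$ does not change $D$. After doing so, $G_i=\alpha_ia_i$ and $H_j=\beta_jb_j$ with $\alpha_i,\beta_j>0$. By (6), $\alpha_i$ is the average of the numbers $1/\beta_j$ with positive weights $w_{ij}\|H_j\|^2$. Similarly, $\beta_j$ is an average of the numbers $1/\alpha_i$. Therefore
$$\max_i\alpha_i\le\max_j1/\beta_j\le\max_i\alpha_i.$$
Equality forces all $\beta_j$ to be equal and $\alpha_i=1/\beta_j$. So $D=D_\star$.

In general, discard the indices with $G_i=0$ or $H_j=0$. For generators supported on the remaining eigenspaces, $O$ differs by a constant from the objective of the restricted problem. The case just proved gives $G_iH_j^*=a_ib_j^*$ on the remaining indices. In particular, $H_j=\beta b_j$ there for a single $\beta\ne0$, so $V(\lambda_i)\ne0$ for every $i$. By (6), $a_i=0$ for each discarded $i$. Likewise $b_j=0$ for each discarded $j$, and again $D=D_\star$. ∎

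## 5 The Landscape of Real Toeplitz-like Layers

The directions in Lemma 4.1 are not available to real generators. We now construct real ones for operators that are orthogonal up to a perturbation of low rank.

Recall that a matrix is *nonderogatory* if its minimal and characteristic polynomials agree. Such a matrix has only finitely many invariant subspaces. Every $Z_f$ is nonderogatory.

**Theorem 5.1.** *Let the operators, target and generators be real. Suppose that $A$ and $B$ are nonderogatory and that $1$ is not a multiple eigenvalue of either. Put*
$$\delta=\operatorname{rank}(AA^T-I)+\operatorname{rank}(B^TB-I).$$
*Then $O$ is benign in each of the following cases:*

*(a) $r\ge s+\delta+2$;*

*(b) $\delta=0$, $W_\star$ is square and invertible, and $r\ge s+1$.*

*Proof.* Suppose there is a second-order critical point with both generators of rank $r$. Replacing $(A,B,W,W_\star,G,H)$ by $(B^T,A^T,-W^T,-W_\star^T,H,G)$ preserves the problem. We may therefore assume that $1$ is not an eigenvalue of $B$. With $\hat A=I-A$ and $\hat B=I-B$, we have
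$$\nabla X=X\hat B-\hat AX,\qquad \nabla^*X=X\hat B^T-\hat A^TX.$$

*Step 1: test vectors.* For $\xi\in\mathbb R^n$ define
$$u=\hat A^T\xi,\quad g=\hat Au,\quad q=G^T\xi,\quad h=Hq,\quad v=(\hat B^T)^{-1}h,\quad \eta=\hat B^{-1}v.$$
Let $\mathcal S$ be the space of those $\xi$ for which
$$D_\star^T\xi=0,\qquad AA^T\xi=\xi,\qquad B^TB\eta=\eta,\qquad g\in\operatorname{range}G.$$
These are at most $s+\delta+n-r$ linear conditions, so $\dim\mathcal S\ge r-s-\delta$. For $\xi\in\mathcal S$, define $p$ by $g=Gp$. Then
$$q^Tp=\xi^Tg=\|u\|^2,\qquad \xi^TD\eta=h^T\eta=\|v\|^2. \tag{7}$$

We claim that $\xi\mapsto u$ is injective on some subspace $\mathcal S_0\subseteq\mathcal S$ of dimension $r-s-\delta$. This is clear unless $\mathcal S$ contains a vector $e\ne0$ with $\hat A^Te=0$. In that case $Ae=AA^Te=e$, so also $\hat Ae=0$. Since $e^TD_\star=0$,
$$e^TD=e^T\nabla\nabla^*R=e^TR\,\hat B^T\hat B.$$
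Then $0=e^TRH=e^TG\,H^T(\hat B^T\hat B)^{-1}H$, which gives $G^Te=0$. Thus $\operatorname{range}G$ lies in $e^\perp$, as does every $g$. The condition $g\in\operatorname{range}G$ now costs at most $n-r-1$ equations. Since $\ker\hat A^T$ is one-dimensional, the claim follows.

By (7), the linear maps $\xi\mapsto p$ and $\xi\mapsto q$ are injective on $\mathcal S_0$. Fix $0\ne\xi\in\mathcal S_0$. Then $u,v\ne0$.

*Step 2: a null direction.* Take $\dot G=uq^T$ and $\dot H=-vp^T$. Then
$$\dot GH^T+G\dot H^T=uh^T-gv^T=\nabla(uv^T),$$
so (1) and (7) give
$$\mathcal H=\|u\|^2\big(\|v\|^2-2u^TRv\big).$$
The conditions $AA^T\xi=\xi$ and $B^TB\eta=\eta$ say that $\hat A\xi=g-u$ and $\hat B^T\eta=h-v$. Using $Rh=0$ and $g^TR=0$, we obtain
$$\begin{aligned}\|v\|^2&=\xi^T(D-D_\star)\eta=\xi^T(\nabla\nabla^*R)\eta\\&=\xi^TRh-u^TR(h-v)-(g-u)^TRv+g^TR\eta\\&=2u^TRv.\end{aligned}$$
Hence $\mathcal H=0$. By Lemma 3.2(ii), the matrix $Y=(\nabla^*)^{-1}(uv^T)$ satisfies
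$$YH=Rv\,p^T,\qquad Y^TG=-R^Tu\,q^T. \tag{8}$$

*Step 3: a dichotomy.* Let $K$ and $L$ be as in Lemma 3.1. We show that
$$H^TL=\mathbb Rp\qquad\text{or}\qquad G^TK=\mathbb Rq. \tag{9}$$

If $\operatorname{range}Y^T=L$, then (8) gives $H^TL\subseteq\mathbb Rp$. This image is nonzero, because $\eta=\hat B^{-1}v\in L$ and $q^TH^T\eta=\|v\|^2$.

If $\operatorname{range}Y=K$, then (8) gives $G^TK\subseteq\mathbb Rq$. Since $1$ is at most a simple eigenvalue of $A$, the map $\hat A^T$ is injective on its range, which contains $K$. So $u=\hat A^T\xi'$ for some $\xi'\in K$. Then $p^TG^T\xi'=\|u\|^2$, and this image is nonzero too.

*Step 4: proof of (a).* There are only finitely many possible invariant subspaces $K$ and $L$. By (9) and the injectivity of $\xi\mapsto p$ and $\xi\mapsto q$, the space $\mathcal S_0$ is a finite union of lines. This is impossible when $\dim\mathcal S_0\ge2$.

*Step 5: proof of (b).* Now $\dim\mathcal S_0\ge1$, $\hat A\hat A^T=\hat A+\hat A^T$ and $\hat B^T\hat B=\hat B+\hat B^T$. Expanding both sides with these identities gives
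$$\nabla(-\hat A^TY\hat B^T)=\hat AY\hat B^T-\hat A^TY\hat B=\hat A(\nabla^*Y)\hat B=gh^T.$$
Hence $C=\|u\|^2W+\hat A^TY\hat B^T$ satisfies $\nabla C=\|u\|^2D-gh^T$.

Suppose $H^TL=\mathbb Rp$. By (7), $\|u\|^2H^Ty=(h^Ty)p$ for $y\in L$, so $\nabla C$ vanishes on $L$. The restriction $C|_L$ thus intertwines $B|_L$ and $A$. Their spectra are disjoint, so $C|_L=0$. From $Cv=0$ and (8),
$$\|u\|^2Wv=-\hat A^TYh=-\|u\|^2\hat A^TRv.$$
But $Ev=(\nabla^*R)v=Rh-\hat A^TRv=-\hat A^TRv$. Therefore $W_\star v=0$.

Suppose instead $G^TK=\mathbb Rq$. In the same way, $y^T\nabla C=0$ for all $y\in K$, and hence $u^TC=0$. By (8),
$$\|u\|^2u^TW=-g^TY\hat B^T=\|u\|^2u^TR\hat B^T=\|u\|^2u^TE.$$
Therefore $u^TW_\star=0$.

Both conclusions contradict the invertibility of $W_\star$. ∎

**Corollary 5.1.** *For real generators, $O$ is benign at and above the ranks in the last three rows of Table 1.*

*Proof.* Whitening replaces $A$ by a similar matrix and preserves the invertibility of the target. After whitening, $A$ contributes $\operatorname{rank}(A^T\Sigma A-\Sigma)$ to $\delta$.

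Let $A$ be $Z_1$ or $Z_1^T$. If $\Sigma$ is circulant, this difference is zero. If $\Sigma$ is Toeplitz, it is supported on one row and one column, so its rank is at most $2$. The operators $Z_{-1}$ and $Z_{-1}^T$ contribute $0$, and $Z_0$ contributes $1$. ∎

The next theorem shows that the extra rank in Theorem 5.1(b) is necessary.

**Theorem 5.2.** *Let $(A,B)=(Z_1,Z_{-1})$, let $n=m\ge12$ be even, and let $1\le s\le n-3$. There is a real invertible $W_\star$ of displacement rank $s$ for which $O$, with real generators and $r=s$, has a local minimum with $W\ne W_\star$. For $s=1$ it can be chosen with $\|W-W_\star\|^2>\frac15\|W_\star\|^2$.*

*Proof.* We construct a nondegenerate local minimum of $\frac12\|\nabla^{-1}(D-D_\star)\|^2$ on the manifold of real matrices $D$ of rank $s$. Any generators of such a $D$ give a local minimum of $O$.

*The case $s=1$.* The eigenvalues of $B$ are spaced at angles $2\pi/n\le\pi/6$. So one of them is $\mu_1=e^{\mathrm i\omega}$ with $\pi/6\le\omega<\pi/3$. Put $\tau=\cos\omega\in(\frac12,1)$.

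Use the eigenvalues $\lambda_1=1$ and $\lambda_2=-1$ of $A$, with real unit eigenvectors. Use the eigenvalues $\mu_1$, $\mu_2=-\mu_1$, $\bar\mu_1$ and $\bar\mu_2$ of $B$, with unit eigenvectors in conjugate pairs. A real matrix supported on this $2\times4$ block is determined by its entries $(i,j)\in\{1,2\}^2$, the others being their conjugates.

With $\epsilon_{ij}=(-1)^{i+j}$, the weights are $w_{ij}=(1+\tau\epsilon_{ij})/(2\sin^2\omega)$. On this block, let $D_\star$ have entries $1$ and let $D$ have entries $\tau\epsilon_{ij}$. Let both vanish elsewhere. They have rank one. The matrix $R$ has all entries $-\frac12$ on the block and vanishes elsewhere, so $D$ is a critical point. Direct summation gives
$$\|W-W_\star\|^2/\|W_\star\|^2=\sin^2\omega\ge\tfrac14.$$

On the block, a tangent vector has entries $\tau\epsilon_{ij}(\alpha_i+\beta_j)$ with $\alpha\in\mathbb R^2$ and $\beta\in\mathbb C^2$. Its contribution to (1) is
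$$\frac2{\sin^2\omega}\Big[\tau^2\big(\|\alpha\|^2+\|\beta\|^2\big)+\sum_{i,j}\big(\tau^2+(2\tau^3-\tau)\epsilon_{ij}\big)\alpha_i\operatorname{Re}\beta_j\Big].$$
The coefficient matrix has eigenvalue $2\tau^2$ on $(1,1)$ and eigenvalue $2\tau(2\tau^2-1)$ on $(1,-1)$. For $\frac12<\tau<1$ we have $|2\tau^2-1|<\tau$. So the expression is positive unless all $\alpha_i+\beta_j$ vanish. Entries outside the block contribute only their weighted squares. Hence the Hessian is positive definite on the tangent space.

*General $s$.* Write $D_1$ for the critical point just found. Choose a real matrix $D_2$ of rank $s-1$ supported on the complementary $(n-2)\times(n-4)$ block. Add $tD_2$ to both $D_1$ and the target. The matrix $R$ is unchanged, so $D=D_1+tD_2$ is critical.

Let $D^+$ denote the pseudoinverse. For a tangent vector $X=\dot GH^T+G\dot H^T$, the identities $RH=0$ and $G^TR=0$ turn (1) into
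$$\|\nabla^{-1}X\|^2+2\langle R,XD^+X\rangle,\qquad D^+=D_1^++t^{-1}D_2^+.$$
The tangent space does not depend on $t>0$, and the $2\times4$ block of $X$ is tangent at $D_1$. As $t\to\infty$, the form tends to the Hessian above on that block, plus the weighted squares of all other entries. This limit is positive definite, so the form is positive definite for large $t$.

*Invertibility.* The polynomial $\det\nabla^{-1}(G_\star H_\star^T)$ in the generators of the target is not identically zero, because $\nabla I$ has rank one. An arbitrarily small perturbation of these generators therefore makes $W_\star$ invertible and keeps its displacement rank equal to $s$. By the implicit function theorem, the nondegenerate local minimum persists and its loss changes arbitrarily little. ∎

## 6 Training LDR Layers

In this section $\Sigma\succ0$ is arbitrary, and we assume only that $O$ is benign.

**Theorem 6.1.** *Suppose $O$ is benign, and let $\mathcal X$ be a bounded set of initial generators. There is $\bar\alpha>0$ with the following property. For every constant step size in $(0,\bar\alpha]$ and almost every start in $\mathcal X$, gradient descent on $(G,H)$ converges to a point with $W=W_\star$.*

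*Proof.* We use Corollary 1 of Josz [16]. Let $f$ be a semialgebraic $C^2$ function whose continuous gradient trajectories are bounded, and whose Hessian has a negative eigenvalue at every saddle point. Given a bounded set of initial points, that result states that gradient descent with any sufficiently small constant step converges to a local minimum from almost every point of the set.

Since $O$ is a benign polynomial, only boundedness needs checking. We argue as in Example 1 of [16]. The objective depends only on $GH^*$, so its gradient flow conserves $G^*G-H^*H$. The objective decreases, so $GH^*$ stays bounded. The identity
$$\|G^*G\|^2+\|H^*H\|^2=\|G^*G-H^*H\|^2+2\|GH^*\|^2$$
then bounds both generators. ∎

The same proof applies to the Stein generators of [1], since the objective again depends only on their product. The landscape results also survive small changes of the loss.

**Theorem 6.2.** *Suppose $O$ is benign, and let $M>0$. There is $\varepsilon>0$ with the following property. Let $\Psi(W)$ be a $C^2$ loss with zero gradient at $W_\star$. Suppose that on the ball $\|W-W_\star\|\le M$ its Hessian is within $\varepsilon$ of the Hessian of $\frac12\|\Sigma^{1/2}(W-W_\star)\|^2$. Then every second-order critical point of $\Psi(\nabla^{-1}(GH^*))$ with $W$ in this ball has $W=W_\star$.*

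*Proof.* Otherwise there are counterexamples $(\Psi_t,G_t,H_t)$ with $\varepsilon_t\to0$. Put $D_t=G_tH_t^*$ and $\Delta_t=D_t-D_\star\ne0$. Let $R_t$ be the gradient of $\Psi_t\circ\nabla^{-1}$ at $D_t$. There are constants $c,C>0$ such that, for large $t$,
$$\langle R_t,\Delta_t\rangle\ge c\|\Delta_t\|^2,\qquad \|R_t\|\le C\|\Delta_t\|.$$
In particular $R_t\ne0$, so the proof of Lemma 3.2(iii) shows that both generators have rank $r$.

A change $(G,H)\mapsto(GS,H(S^*)^{-1})$ preserves second-order criticality. We use one to arrange $G_t^*G_t=H_t^*H_t$, which makes the generators bounded. Their limit points are second-order critical points of $O$, so $\Delta_t\to0$.

Now $D_\star=(D_t-\Delta_t)D_\star^+(D_t-\Delta_t)$, while $R_tH_t=0$ and $G_t^*R_t=0$. Therefore
$$c\|\Delta_t\|^2\le-\langle R_t,D_\star\rangle=-\langle R_t,\Delta_tD_\star^+\Delta_t\rangle\le C\|D_\star^+\|\,\|\Delta_t\|^3.$$
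This is impossible for large $t$. ∎

Theorem 6.2 covers the empirical loss on sufficiently many independent samples, because the sample covariance converges to $\Sigma$ almost surely. For real layers with bounded inputs, it also covers the post-activation loss
$$\mathbb E\big\|\sigma(\gamma W^Tx)-\sigma(\gamma W_\star^Tx)\big\|^2$$
when $\sigma$ is $C^2$, $\sigma'(0)\ne0$ and the gain $\gamma$ is small. After division by $2\gamma^2\sigma'(0)^2$, this loss converges to the quadratic one in $C^2$ on bounded sets as $\gamma\to0$.

## 7 Conclusion

For least-squares fitting of an LDR target, a constant amount of extra displacement rank removes all spurious second-order critical points in the settings of Table 1, however badly conditioned the problem is. One extra column suffices for all normal operators with complex generators. For real Toeplitz-like layers with white inputs and invertible targets, one extra column is sufficient and in general necessary.

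The results concern a single layer and a target of exactly low displacement rank. They give no convergence rate, and they reach nonlinear activations only through the non-explicit tolerance in Theorem 6.2. Two threshold cases remain open: complex generators with $r=s\ge2$, and real Toeplitz-like layers with a singular target and $r=s+1$.
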